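# A Sharp Threshold for the Equivalence of LSPE(λ) and LSTD(λ) in Optimistic Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Bertsekas showed that under a fixed policy the iterates of LSPE(λ) and LSTD(λ) differ by $O(1/t)$. We determine how far this equivalence extends when the policy is revised after every sample. We treat finite discounted and average cost problems with $\lambda<1$, equally weighted samples, and Gibbs policies of temperature $T_t$ mixed with a fixed amount of uniform exploration. Under irreducibility and nondegeneracy assumptions, if $\sum_t(tT_t)^{-2}<\infty$, the two methods generate mutually absolutely continuous trajectory laws, whether or not they converge. Among nonincreasing schedules this condition cannot be weakened. For $T_t=t^{-a}$ with $a>1/2$, and for $\epsilon$-greedy policies, we construct problems on which, with probability 1, the greedy policies of one method are eventually optimal and those of the other are eventually the worst possible. Either method can be made the winner, and the winning and losing LSPE(λ) stepsizes can be any two disjoint compact subsets of $(0,1]$. For $\epsilon$-greedy policies, a time-average form of the separation holds on an open set of problems.

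## 1 Introduction

LSTD(λ), due to Bradtke and Barto [2] and Boyan [3], and LSPE(λ), due to Bertsekas and Ioffe [4], build the same simulation-based approximation of a projected Bellman equation. After each sample, the first solves this equation, while the second takes one fixed point step with a stepsize $\gamma$. Confirming a conjecture of Bertsekas, Borkar, and Nedić [5], Yu and Bertsekas [1, Props. 5 and 6] proved that under a fixed policy the two iterates differ by $O(1/t)$. This is negligible next to the statistical error, so neither the method nor the stepsize affects the asymptotic distribution.

In *optimistic* policy iteration the policy may change after every sample. Yu and Bertsekas [1, Section 6] note that their rate analysis does not settle this case, and they ask when one method has an advantage over the other. Buşoniu et al. [6] compared online versions of the two experimentally.

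The theory of optimistic methods has mainly considered one algorithm at a time. Policy oscillation was described by Bertsekas and Tsitsiklis [7, Section 6.4] and Gordon [8]. For smooth policies, there are results on existence of fixed points [9], on convergence under a small Lipschitz constant [10, 11], and on stability [12, 13]. Gopalan and Thoppe [14] use differential inclusions to show that $\epsilon$-greedy learning with linear approximation can converge to the worst policy, and counterexamples are now known even for tabular Monte Carlo variants [15]. We know of no result that decides whether an $O(1/t)$ difference between two policy evaluation methods can change the outcome.

We answer this question for Gibbs policies with temperature $T_t$ and persistent exploration. For $T_t=t^{-a}$, under the assumptions of Section 2, the results are as follows.

- If $a<1/2$, then on every problem the two methods have the same probability 1 events. If they share a warm-up of length $t_0$, the laws of their entire trajectories are within $O(t_0^{a-1/2})$ in total variation (Prop. 2).
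- If $a>1/2$, or if the policy is $\epsilon$-greedy, there is a problem with two basis functions on which, with probability 1 and after any warm-up, one method ends with optimal greedy policies and the other with the worst. At $a=1/2$ the same contrast can be obtained at each large time, with probability arbitrarily close to 1 (Prop. 3).
- If $a\ge1$, or if the policy is $\epsilon$-greedy, a time-average form of the separation occurs with one basis function and survives all small perturbations of the problem (Prop. 4).

The positive result extends the spectral argument of [1, Section 3.1] to trajectories that are not Markov. It then uses a classical argument for slowly varying systems [16], and the square summability principle of Kakutani [17] and Kabanov, Liptser, and Shiryaev [18]. In the negative results, the controlled system measures the $O(1/t)$ lag of LSPE(λ) and stores the measurement in the learned weights. That changing weights can act as a memory is a theme of Sutton, Koop, and Silver [19].

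Section 2 defines the algorithms and Section 3 proves the equivalence. Sections 4 and 5 contain the examples, and Section 6 states what remains open.

## 2 Preliminaries: Optimistic Policy Iteration with LSPE(λ) and LSTD(λ)

Consider a finite Markov decision process with states $i$ and controls $u\in U(i)$. Let $\beta\in(0,1)$ be the discount factor, or let $\beta=1$ for the average cost criterion. Fix $\lambda\in[0,1)$ and write $\mu=\lambda\beta$.

We approximate Q-factors. Each pair $x=(i,u)$ has a feature vector $\phi(x)\in\Re^s$, and these vectors are the rows of a matrix $\Phi$. An *edge* is a transition $x\to y$ between pairs that has positive probability when controls are chosen uniformly. Let $e$ be the vector of ones.

**Assumption 1.** *The directed graph of edges is strongly connected.*

**Assumption 2.** *The columns of $\Phi$ are linearly independent. If $\beta=1$, so are the columns of $[\,\Phi\ \ e\,]$. If $\beta=1$ and $\lambda=0$, there is no nonzero complex vector $V=\Phi r$ and scalar $\nu$ with $|\nu|=1$ such that $V(y)=\nu V(x)$ on all edges.*

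These correspond to the hypotheses of [1, Prop. 2 and Condition 1]. The last requirement is needed only for $\gamma=1$. It is automatic if the graph is aperiodic or if $\phi$ vanishes at some pair.

### 2.1 The Critics

Let $x_t=(i_t,u_t)$ be the trajectory and $g_t$ the cost of transition $t$. Put $\eta_t=\frac1{t+1}\sum_{k\le t}g_k$ if $\beta=1$, and $\eta_t=0$ otherwise. As in [1], define $z_t=\mu z_{t-1}+\phi(x_t)$, with $z_{-1}=0$, and

$$B_t=\sum_{k=0}^t\phi(x_k)\phi(x_k)',\qquad A_t=\sum_{k=0}^t z_k\big(\beta\phi(x_{k+1})-\phi(x_k)\big)',\qquad b_t=\sum_{k=0}^t z_k(g_k-\eta_k).$$

A bar denotes division by $t+1$. The two methods are

$$\text{LSPE}(\lambda):\quad r_{t+1}=r_t+\gamma B_t^{-1}(A_tr_t+b_t),\qquad \gamma\in(0,1], \tag{1}$$

$$\text{LSTD}(\lambda):\quad \hat r_{t+1}=-A_t^{-1}b_t, \tag{2}$$

with a given $r_0=\hat r_0$, and with pseudoinverses when the matrices are singular.

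We call these methods *critics* and index them by $\Gamma=(0,1]\cup\{\mathrm{LSTD}\}$, where LSTD is an isolated point. The iterate $r_t^\gamma$ of critic $\gamma\in\Gamma$ is a function of $x_0,\dots,x_t$. Every critic can therefore be evaluated along every trajectory.

### 2.2 The Policy Update

Fix $\epsilon\in(0,1)$. A possibly history-dependent control rule is *$\epsilon$-soft* if it always gives each $u\in U(i)$ probability at least $\epsilon/|U(i)|$.

The iteration starts from a fixed pair $x_0$. During a *warm-up* $t<t_0$, where $t_0\ge1$, the control $u_{t+1}$ is chosen by an $\epsilon$-soft rule common to all critics. For $t\ge t_0$, at state $i_{t+1}=i$, control $u$ is chosen with probability

$$\frac{\epsilon}{|U(i)|}+(1-\epsilon)\,\frac{\exp\big(-\phi(i,u)'r_t^\gamma/T_t\big)}{\sum_{v\in U(i)}\exp\big(-\phi(i,v)'r_t^\gamma/T_t\big)}. \tag{3}$$

The temperatures $T_t\ge0$ are deterministic. The value $T_t=0$ is understood as a limit and gives the $\epsilon$-greedy rule. We denote the law of $(x_0,x_1,\dots)$ by $\mathbb P^\gamma$.

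A policy is *greedy* for $r$ if it minimizes $\phi(i,u)'r$ at every state. A policy is *worst* if it maximizes the cost from every initial state.

## 3 Equivalence Under a Square Summability Condition

Assumptions 1 and 2 hold throughout this section. The positive constants $C$ and $c$ may depend on the problem, on $\lambda$, $\epsilon$, $r_0$, and on the stepsizes. They do not depend on the control rule, the temperatures, or $t_0$.

### 3.1 Tracking Along Controlled Trajectories

Under a changing policy, $\bar A_t$ and $\bar B_t$ need not converge. We control all their possible limit points instead.

**Lemma 1.** *There is $c_1>0$ with the following property. Call a path covered at time $t$ if every edge occurs at least $c_1t$ times among its first $t$ transitions. Under any $\epsilon$-soft rule, the path is covered at all times $t\ge n$ with probability at least $1-Ce^{-cn}$.*

*Proof.* By Assumption 1, there is an integer $h$ such that from every pair some walk of length $h$ traverses all edges. In each successive window of $h$ transitions, the conditional probability of following such a walk is at least some $p_0>0$. Take $c_1=p_0/(2h)$, apply Azuma's inequality to the number of successful windows, and sum over $t\ge n$. □

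Let $\mathcal K$ be the set of all limits of $(\bar A_t,\bar B_t)$ along sequences of times $t\to\infty$ and of paths covered at those times. This set is compact.

**Lemma 2.** *If $(A,B)\in\mathcal K$, then $A$ and $B$ are invertible, and $I+\gamma B^{-1}A$ has spectral radius less than 1 for every $\gamma\in(0,1]$.*

*Proof.* Pass to a subsequence along which the empirical frequency of every finite word converges. The limits define a stationary process $(X_k)_{k\in\mathbb Z}$ in which each edge has probability at least $c_1$. Dominated convergence gives

$$B=E[\phi(X_0)\phi(X_0)'],\qquad A=\sum_{j\ge0}\mu^jE\big[\phi(X_0)\big(\beta\phi(X_{j+1})-\phi(X_j)\big)'\big].$$

In particular, $B$ is positive definite.

Let $\Theta$ be the unitary shift on the complex $L^2$ space of this process. Let $\Pi$ be the orthogonal projection on the subspace of variables $\phi(X_0)'r$. In the coordinates $r$, the matrix $I+\gamma B^{-1}A$ represents $\Pi f(\Theta)$ on that subspace, where

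$$f(\omega)=1-\gamma+\gamma\,\frac{(\beta-\mu)\,\omega}{1-\mu\omega}.$$

We have $|f|\le1$ on the unit circle. Suppose that $\Pi f(\Theta)V=\nu V$, with $V=\phi(X_0)'r\ne0$ and $|\nu|\ge1$. Then

$$\|V\|\le\|\Pi f(\Theta)V\|\le\|f(\Theta)V\|\le\|V\|.$$

Hence $|\nu|=1$, $f(\Theta)V=\nu V$, and the spectral measure of $V$ is supported on $\{\omega:|\omega|=|f(\omega)|=1\}$.

If $\beta<1$, this set is empty. If $\beta=1$ and $(\lambda,\gamma)\ne(0,1)$, it is $\{1\}$, so $\Theta V=V$. Then $\Phi r$ is constant along every edge and is a multiple of $e$, contrary to Assumption 2. In the remaining case $\Theta V=\nu V$, which Assumption 2 also excludes.

Finally, $A$ is invertible because 1 is not an eigenvalue of $I+\frac12B^{-1}A$. □

**Proposition 1.** *For every $\gamma\in(0,1]$, under any $\epsilon$-soft rule,*

$$\Pr\big(\|r^\gamma_t-\hat r_t\|\le C/t\ \text{ for all }t\ge n\big)\ge1-Ce^{-c\sqrt n}.$$

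*Proof.* By Lemma 2 and compactness, the spectra of the matrices $M=I+\gamma B^{-1}A$, $(A,B)\in\mathcal K$, lie strictly inside one circle of radius less than 1. Cauchy's integral formula on this circle gives an integer $h$ such that $\|M^h\|\le1/4$ for all these matrices.

It suffices to consider large $n$. Put $n_1=\lceil\sqrt n\,\rceil$, and suppose the path is covered at all times $t\ge n_1-1$. By Lemma 1, this event has the required probability.

The distance of $(\bar A_t,\bar B_t)$ from $\mathcal K$ tends to zero uniformly over covered paths. Thus $\bar A_t^{-1}$ and $\bar B_t^{-1}$ are uniformly bounded at the times considered. Since $\bar A_t,\bar B_t,\bar b_t$ are bounded and change by $O(1/t)$ per step, the same holds for $\hat r_t$ and for $M_t=I+\gamma\bar B_t^{-1}\bar A_t$. For large $n$, any product of $h$ consecutive matrices $M_t$ with $t\ge n_1$ therefore has norm at most $1/2$.

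The identity [1, Eq. (33)]

$$r_{t+1}-\hat r_{t+1}=M_t(r_t-\hat r_t)+M_t(\hat r_t-\hat r_{t+1})$$

now yields

$$\|r_t-\hat r_t\|\le C\,2^{-(t-n_1)/h}\big(1+\|r_{n_1}\|\big)+C/t. \tag{4}$$

It remains to bound $r_{n_1}$. The matrix $B_k$ dominates the sum of $\phi(x)\phi(x)'$ over the distinct pairs visited, and has the same range. There are finitely many such sums, so the pseudoinverses of the $B_k$ are uniformly bounded. It follows from (1) that $\|r_{n_1}\|\le(Cn_1)^{n_1}$. Hence the first term of (4) is at most $C/t$ for all $t\ge n$. □

### 3.2 Equivalence of the Trajectory Laws

**Proposition 2.** *Suppose that*

$$\sum_{t\ge t_0}\frac1{(tT_t)^2}<\infty. \tag{5}$$

*Then for any two critics $\gamma,\gamma'\in\Gamma$, the laws $\mathbb P^\gamma$ and $\mathbb P^{\gamma'}$ are mutually absolutely continuous, and*

$$\|\mathbb P^\gamma-\mathbb P^{\gamma'}\|_{\rm TV}\le C\Big(\sum_{t\ge t_0}\frac1{(tT_t)^2}\Big)^{1/2}+Ce^{-c\sqrt{t_0}}. \tag{6}$$

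*Proof.* For $n\ge t_0$, let $\tau_n$ be the first time $t\ge n$ at which $\|r_t^\gamma-r_t^{\gamma'}\|>C_1/t$. By Prop. 1, we can choose $C_1$ so that $\mathbb P^{\gamma'}(\tau_n<\infty)\le Ce^{-c\sqrt n}$.

Let $\mathbb Q_n$ be the law obtained by using critic $\gamma'$ in (3) for $t<\tau_n$ and critic $\gamma$ for $t\ge\tau_n$. Then

$$\|\mathbb Q_n-\mathbb P^{\gamma'}\|_{\rm TV}\le Ce^{-c\sqrt n}. \tag{7}$$

The probabilities (3) are bounded below and are Lipschitz in $r_t/T_t$. Bounding relative entropy by the $\chi^2$ divergence, the relative entropy between the two critics' control distributions is at most

$$C\min\big\{1,\ \|r_t^\gamma-r_t^{\gamma'}\|^2/T_t^2\big\}.$$

The chain rule gives

$$D(\mathbb Q_n\,\|\,\mathbb P^\gamma)\le C(n-t_0)+C\sum_{t\ge n}(tT_t)^{-2}<\infty.$$

Thus $\mathbb Q_n\ll\mathbb P^\gamma$ for every $n$, and (7) implies $\mathbb P^{\gamma'}\ll\mathbb P^\gamma$. The reverse relation follows by symmetry. Taking $n=t_0$ and applying Pinsker's inequality proves (6). □

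**Remark 1.** Prop. 2 assumes neither convergence nor a unique fixed point, and it allows any fixed positive temperature. An outcome has positive probability under one critic exactly when it does under the other. The two probabilities can differ, but by (6) a long common warm-up makes the difference small, uniformly over all outcomes.

## 4 Failure of Equivalence Beyond the Threshold

Fix $\beta$, $\lambda$, and two disjoint nonempty compact sets $K_+,K_-\subset\Gamma$. We construct problems that favor the critics in $K_+$. For instance, one set may be $\{\mathrm{LSTD}\}$ and the other $[0.01,1]$.

### 4.1 LSPE(λ) as a Linear Filter

For a scalar sequence $b$, extended by zero to negative times, and for $\kappa\in[0,1)$, define

$$(F_\kappa b)_t=(1-\kappa)\sum_{j\ge0}\kappa^jb_{t-j}=b_t-\sum_{j\ge0}\kappa^{j+1}(b_{t-j}-b_{t-j-1}). \tag{8}$$

When $s=1$, put $y_t=-A_tr_{t+1}$. For LSTD(λ) we have $y_t=b_t=(F_0b)_t$ whenever $A_t\ne0$. The next lemma is the counterpart for LSPE(λ).

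**Lemma 3.** *Let $A_t,B_t,b_t$ be scalar sequences with increments bounded by $C_0$. Let $r_t$ satisfy (1), and put $\kappa_t=1+\gamma A_t/B_t$. Suppose that $B_t\ge c_0t$ and $|\kappa_t|\le1-c_0$ for all large $t$, where $c_0>0$. Then $y_t-b_t$ is bounded, and for every $\kappa\in[0,1-c_0]$,*

$$\limsup_t|y_t-(F_\kappa b)_t|\le C\Big(\limsup_t|\kappa_t-\kappa|+\limsup_t|b_t|/t\Big),$$

*where $C$ depends only on $c_0$ and $C_0$.*

*Proof.* Since $r_{t+1}=\kappa_tr_t+\gamma b_t/B_t$, we have $\limsup|r_t|\le C\limsup|b_t|/t$. The residual $\rho_t=b_t-y_t$ satisfies

$$\rho_t=\kappa_t\big(\rho_{t-1}+b_t-b_{t-1}+(A_t-A_{t-1})r_t\big),$$

so $\limsup|\rho_t|\le C$. By (8), $\rho_t^\circ=b_t-(F_\kappa b)_t$ satisfies $\rho_t^\circ=\kappa(\rho^\circ_{t-1}+b_t-b_{t-1})$. Subtracting gives

$$|\rho_t-\rho_t^\circ|\le\kappa|\rho_{t-1}-\rho^\circ_{t-1}|+C\big(|\kappa_t-\kappa|+|r_t|\big)$$

for large $t$, and the claim follows. □

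### 4.2 The Construction

**Blocks.** Choose an integer $\ell$ with $4\ell-5>4\ell\mu$, and put $q=4\ell+2$. Let $(w_1,\dots,w_{4\ell})$ consist of $\ell$ entries $+1$, then $2\ell$ entries $-1$, then $\ell$ entries $+1$. Set $w_j=0$ for all other $j$. Then

$$\sum w_j=\sum jw_j=0,\qquad\sum w_j^2=4\ell,\qquad\sum w_jw_{j+1}=4\ell-5. \tag{9}$$

For a vector $f$ and a scalar $d$, the *block* $[f,d]$ is a sequence of steps $j=0,\dots,q-1$ with features $(w_j-\mu w_{j-1})f$. Step 0 costs $-d$, step 1 costs $d$, and the other steps cost nothing.

If the trace $z$ is zero on entry, it equals $w_jf$ at step $j$ and is zero on exit. By (9), the block adds $-\sigma_Aff'$ to $A_t$ and $\sigma_Bff'$ to $B_t$, where

$$\sigma_A=4\ell(1-\beta)(1-\mu)+5(\beta+\mu)>0,\qquad \sigma_B-\sigma_A=(\beta-\mu)(4\ell-5-4\ell\mu)>0.$$

Apart from the terms involving $\eta_k$, it adds $df$ to $b_t$, at step 1.

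A *decision block with direction $f$* offers two controls $u=\pm1$ at step 1, and equals $[-uf,0]$. Its contributions to $A_t$ and $B_t$ do not depend on $u$. If the decision occurs at time $k>t_0$, then (3) gives

$$E[u_k\mid x_0,\dots,x_{k-1},i_k]=(1-\epsilon)\tanh\big(f'r_{k-1}/T_{k-1}\big). \tag{10}$$

**A polynomial that separates the critics.** Define $\kappa(\gamma)=1-\gamma\sigma_A/\sigma_B$ for $\gamma\in(0,1]$, and $\kappa(\mathrm{LSTD})=0$. This map is injective, and 0 is isolated in its range. The sets $\kappa(K_\pm)$ are disjoint compact subsets of some interval $[0,\bar\kappa]$ with $\bar\kappa<1$.

Put $H=4\ell+5$. There are $m$ and $d_1,\dots,d_m$ such that

$$p(\kappa)=\sum_{j=1}^md_j(1-\kappa^{jq-1})\quad\text{satisfies}\quad \pm p\ge5H\ \text{ on }\kappa(K_\pm). \tag{11}$$

Indeed, the closed span of the functions $1-\kappa^{jq-1}$ in $C[0,\bar\kappa]$ contains the constants, as we see by letting $j\to\infty$. It therefore contains $\kappa^{q-1}$ times every polynomial in $\kappa^q$. By the Weierstrass theorem, it contains every continuous function that is constant near 0. One such function equals $\pm6H$ on $\kappa(K_\pm)$, and approximating it gives (11).

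**Rounds.** Given vectors $f_1,f_2$, a scalar $\Delta\in(0,1]$, and an integer $N$, the system repeats the following round of $L=N+(m+4)q$ steps.

1. *Idle phase:* $N$ steps with zero features, each of cost $-v$.
2. *Payoff decision:* a decision block with direction $f_2$. The control chosen becomes the new value of $v$.
3. *Probe:* the blocks $[f_1,d_m],\dots,[f_1,d_1]$, in this order.
4. *Test decision:* a decision block with direction $f_1$. The control chosen becomes the new value of $\xi$.
5. *Reset:* the block $[f_1,-\sum_jd_j]$.
6. *Tally:* the block $[\xi f_2,\Delta]$.

The state consists of the position in the round and the stored values $v,\xi\in\{-1,1\}$. There is a single control except at the two decisions, and transitions are deterministic given the control. Assumption 1 holds because $v$ and $\xi$ are chosen afresh in each round.

No cost depends on $\xi$. Under either criterion, a policy that always chooses $v=1$ is therefore optimal, and one that always chooses $v=-1$ is worst. Their average costs are $-N/L$ and $N/L$.

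Let $a(x)$ be the sum of the amounts $d$ of those probe and reset blocks of the current round whose step 1 has been reached at pair $x$. Write $a_t=a(x_t)$. This sequence vanishes from the reset until the next probe. Choose $N_0$ with $\bar\kappa^{N_0}\sum_j|d_j|\le1$, and take $N\ge N_0$. For $\kappa\le\bar\kappa$, (8) gives

$$\begin{aligned}|(F_\kappa a)_{k-2}-p(\kappa)|&\le1&&\text{if a test decision occurs at time }k,\\ |(F_\kappa a)_t|&\le1&&\text{at the last }N-N_0\text{ idle steps of a round.}\end{aligned} \tag{12}$$

For the first line, note that $d_j$ is added at time $k-jq$, and that earlier rounds have total weight at most $\bar\kappa^N$.

### 4.3 Opposite Outcomes with Probability 1

**Example 1.** Let $s=2$, let $f_1,f_2$ be the coordinate vectors, and let $\Delta=1$. Start at the beginning of a round. Assumption 2 holds because the features span $\Re^2$ and vanish in the idle phase. □

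**Proposition 3.** *For all sufficiently large $N$, Example 1 has the following properties for every $\epsilon\in(0,1)$, every $r_0$, and every warm-up.*

*(a) If $T_t$ is nonincreasing and (5) fails, with $1/0=\infty$, then $\mathbb P^\gamma$ and $\mathbb P^{\gamma'}$ are mutually singular for all $\gamma\in K_+$ and $\gamma'\in K_-$.*

*(b) Suppose that $T_t\sqrt{t\log\log t}\to0$. If $\gamma\in K_+$, then with probability 1 every greedy policy for $r_t^\gamma$ is optimal for all large $t$, and the incurred cost per step converges to $-(1-\epsilon)N/L$. If $\gamma\in K_-$, then with probability 1 every greedy policy is eventually worst, and the incurred cost per step converges to $(1-\epsilon)N/L$.*

*(c) Suppose that $T_t\le\bar T/\sqrt t$ for large $t$. The probability that every greedy policy for $r_t^\gamma$ is optimal, if $\gamma\in K_+$, or worst, if $\gamma\in K_-$, has limit inferior at least $1-e^{-cN}$. Here $c>0$ depends on $\epsilon$ and $\bar T$ but not on $N$.*

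*Proof.* The matrices $A_t$ and $B_t$ are diagonal, so Section 4.1 applies to each coordinate. Put $\alpha=(m+2)\sigma_A$. During round $n$, the diagonal entries of $A_t$ are $-\alpha n+O(1)$ and $-2\sigma_An+O(1)$. For LSPE(λ), $\kappa_t\to\kappa(\gamma)$ in both coordinates.

We first bound $\sum_{k\le t}z_k\eta_k$, which is zero unless $\beta=1$. Consider a block beginning at time $k_0$. Whenever its trace is nonzero, the accumulated cost equals the total idle cost $G$ incurred so far, and $|G|\le k_0$. By (9) and Taylor's formula, the completed block contributes at most

$$\Big|G\sum_j\frac{w_j}{k_0+j+1}\Big|\le\frac{q^3}{k_0^2}.$$

An unfinished block contributes at most $4\ell$. In round $n$ we have $k_0\ge nN$. For large $N$, each coordinate of $\sum_{k\le t}z_k\eta_k$ is therefore bounded by $4\ell+1$ for all $t$.

It follows that the first coordinate of $b_t$ is within $4\ell+1$ of $a_t$. By Lemma 3 and (12), the first coordinate of $y_{k-2}$ is within $H$ of $p(\kappa(\gamma))$ at all sufficiently late test times $k$.

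Let $\xi_n$ be the test control of round $n$, chosen at time $t_n+1$. Then $nN\le t_n\le nL$. For $\gamma\in K_\pm$, (10) and (11) give, for all large $n$,

$$\pm E[\xi_n\mid\text{past}]\ \ge\ h_n:=(1-\epsilon)\tanh\frac1{\alpha nT_{t_n}}. \tag{13}$$

Put $S_n=\xi_1+\dots+\xi_n$. During round $n$, the second coordinate of $b_t$ is $S_n+O(1)$. By the boundedness assertion of Lemma 3, the second coordinate of the iterate is

$$f_2'r_t=\frac{S_n+O(1)}{2\sigma_An+O(1)}. \tag{14}$$

Every greedy policy is optimal when (14) is positive, and worst when it is negative.

(a) Since $T_t$ is nonincreasing and $t_{n+1}-t_n=L$, the failure of (5) implies $\sum_n(nT_{t_n})^{-2}=\infty$. Hence $\sum_nh_n^2=\infty$. By (13) and the martingale strong law, the ratio $\sum_{j\le n}h_j\xi_j\big/\sum_{j\le n}h_j^2$ almost surely has limit inferior at least 1 under $K_+$, and limit superior at most $-1$ under $K_-$. These are disjoint events.

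(b) Let $\gamma\in K_+$; the other case is symmetric. The hypothesis gives $\sum_{j\le n}h_j/\sqrt{n\log\log n}\to\infty$. A martingale with bounded increments is almost surely $O(\sqrt{n\log\log n})$, so $S_n/\sqrt n\to\infty$. Thus (14) is eventually positive, and its ratio to $T_t$ tends to infinity. By (10), the conditional mean of the payoff control tends to $1-\epsilon$. The martingale strong law gives the stated cost.

(c) Again let $\gamma\in K_+$, and put $\vartheta=(1-\epsilon)\sqrt N/(\alpha\bar T)$. Then $\sum_{j\le n}h_j\ge(2-o(1))\vartheta\sqrt n$. By (13) and Azuma's inequality,

$$\limsup_n\mathbb P^\gamma(S_n\le\vartheta\sqrt n)\le e^{-\vartheta^2/2}.$$

The result follows from (14). □

**Remark 2.** Props. 2 and 3(a) show that, among nonincreasing schedules, (5) is necessary and sufficient for the trajectory laws to be equivalent on every problem. Prop. 1 still applies to Example 1. Along either critic's trajectory, the other critic stays within $O(1/t)$ of it. The outcome depends on which of the two selects the controls.

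## 5 Separation on an Open Set of Problems

Example 1 relies on an exact reset. For $T_t=O(1/t)$, which includes the $\epsilon$-greedy rule, feedback can replace this exact cancellation.

**Example 2.** Use the construction of Section 4.2 with $s=1$, $f_1=1$, $f_2=-1$, and a small $\Delta$. The tally now adds $-\Delta\xi$ to the quantity being tested. The greedy policy is optimal for $r<0$ and worst for $r>0$. □

A *$\zeta$-perturbation* of this example is any problem with the same states and controls whose transition probabilities, costs, and features each differ from the given ones by at most $\zeta$. Zero entries may become nonzero. For small $\zeta$, Assumptions 1 and 2 remain valid.

**Proposition 4.** *Let $\epsilon,\delta\in(0,1)$ and $\bar T>0$. There are $\Delta$, $N$, and $\zeta>0$ such that the following holds for every $\zeta$-perturbation of Example 2, every initial condition and warm-up, and every schedule with $T_t\le\bar T/t$ for large $t$.*

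*The greedy policies for $r<0$ and for $r>0$ have costs within $\delta$ of the optimal and the worst costs, respectively. Moreover, with probability 1:*

*(a) If $\gamma\in K_+$, the times at which $r_t^\gamma<0$ have lower density at least $1-\delta$, and every limit point of the incurred cost per step is within $\delta$ of $-(1-\epsilon)$.*

*(b) If $\gamma\in K_-$, the times at which $r_t^\gamma>0$ have lower density at least $1-\delta$, and every limit point of the incurred cost per step is within $\delta$ of $1-\epsilon$.*

*Proof.* We choose $\Delta\le1-\bar\kappa$ first, then $N$, and then $\zeta$. Constants in $O(\zeta)$ may depend on the earlier choices, but not on the perturbation or on $\gamma\in K_+\cup K_-$. Write $\kappa=\kappa(\gamma)$, $p=p(\kappa)$, and now $\alpha=(m+4)\sigma_A$. Assertions about the trajectory hold with probability 1.

*Step 1: The effect of the perturbation.* Call a bounded sequence $e_t$ *negligible* if $\limsup_t t^{-1}\sum_{k\le t}|e_k|=O(\zeta)$. Convolution with a geometric sequence preserves this property. The times at which a negligible sequence exceeds a fixed positive constant have upper density $O(\zeta)$.

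Call a transition *irregular* if it is not the one prescribed in Section 4.2. Each transition is irregular with conditional probability at most $\zeta$, so the indicator of irregularity is negligible. Consequently, all but a fraction $O(\zeta)$ of the time lies in complete regular rounds that are preceded by complete regular rounds. This holds under any policy, and it proves the first assertion for the average cost criterion. For the discounted criterion, that assertion follows from continuity in the problem data.

Let $z^\circ(x)$ be the unperturbed trace at pair $x$. On a regular transition,

$$z_t-z^\circ(x_t)=\mu\big(z_{t-1}-z^\circ(x_{t-1})\big)+O(\zeta).$$

Hence $z_t-z^\circ(x_t)$ is negligible. Summing over rounds, we obtain for small $\zeta$ and all large $t$

$$A_t/t=-\alpha/L+O(\zeta),\qquad B_t/t=(m+4)\sigma_B/L+O(\zeta),\qquad|\eta_t|\le2. \tag{15}$$

In particular, $\kappa_t=\kappa+O(\zeta)$ for LSPE(λ).

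Formula (10) remains valid with $f$ changed by at most $\zeta$. By (15), if $|y_{k-2}|\ge1$ at a late decision time $k$, the conditional mean of the control has magnitude at least $(1-\epsilon)\theta$, where

$$\theta=\tanh\frac{L}{4\alpha\bar T}.$$

Its sign is that of $y_{k-2}$ at a test, and the opposite at a payoff decision. Take $N$ large enough that $\theta\ge1/2$.

*Step 2: A random walk inside $b_t$.* Let $Z(x)$ be the sum of the unperturbed traces in the current block up to and including $x$, with $Z=0$ in the idle phase. Then $|Z|\le\ell$. Let $R(x)=-\Delta\xi$ from the test decision up to but excluding step 1 of the tally, where $\xi$ is that test's control. Let $R(x)=0$ elsewhere. Define

$$W_t=b_t-a(x_t)+Z(x_t)\eta_t+R(x_t). \tag{16}$$

Let $\chi_t$ be the control at time $t$ if this is a test decision, and zero otherwise. In the unperturbed problem,

$$W_t-W_{t-1}=-\Delta\chi_t+Z(x_{t-1})(\eta_t-\eta_{t-1}),$$

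and the last term is $O(1/t)$. By Step 1, in the perturbed problem we have

$$W_t-W_{t-1}=-\Delta\chi_t+e_t,\qquad e_t\text{ negligible}. \tag{17}$$

Put $\bar\chi_t=E[\chi_t\mid x_0,\dots,x_{t-1},i_t]$. By Lemma 3 and (16), $y_{t-2}-W_{t-1}$ is bounded. So at late times, $\bar\chi_tW_{t-1}\ge0$ whenever $W_{t-1}$ is outside a sufficiently large bounded interval.

Sum (17) from the last visit to that interval, or from a fixed late time if that is later. The drift terms point toward the interval, and the partial sums of $\chi_k-\bar\chi_k$ up to time $t$ are uniformly $o(t)$. Hence $\limsup|W_t|/t=O(\zeta)$, and the same holds for $b_t$. Lemma 3 now gives

$$\limsup_t|y_t-(F_\kappa b)_t|=O(\zeta).$$

*Step 3: The value used at a decision.* Apply $F_\kappa$ to (16). The terms $Z\eta$ and $R$ contribute at most $2\ell+o(1)$ and 1. By (8) and (17), $|(F_\kappa W)_t-W_t|$ is at most $\Delta/(1-\bar\kappa)\le1$ plus a negligible sequence. The bounds (12) hold in every regular round. Thus, outside a set of times of upper density $O(\zeta)$,

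$$\begin{aligned}|y_{k-2}-(W_{k-1}+p)|&\le H&&\text{at test times }k,\\ |y_t-W_t|&\le H&&\text{at the last }N-N_0\text{ idle steps of a round.}\end{aligned} \tag{18}$$

*Step 4: The walk stays near $-p$.* Put $Y_t=W_t+p$. Let $\psi$ be the even convex function with $\psi(0)=0$ whose derivative is 0 on $[0,2H]$, is 1 on $[3H,\infty)$, and is linear in between. Both $\psi$ and $\psi'$ are 1-Lipschitz, so (17) gives

$$\psi(Y_k)-\psi(Y_{k-1})\le-\Delta\psi'(Y_{k-1})\chi_k+\tfrac12\Delta^2\chi_k^2+|e_k|.$$

Sum over $k\le t$. Since $\psi\ge0$ and tests occupy a fraction $1/L+O(\zeta)$ of the time, the martingale strong law yields

$$\limsup_t\frac1t\sum_{k\le t}\psi'(Y_{k-1})\bar\chi_k\le\frac{\Delta}{2L}+O(\zeta).$$

At a late test satisfying (18), the summand is nonnegative. It is at least $(1-\epsilon)/2$ if $|Y_{k-1}|\ge3H$. The limiting fraction of tests with $|Y_{k-1}|\ge3H$ is therefore at most $\Delta/(1-\epsilon)+O(\zeta)$.

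*Step 5: Conclusion.* Call a complete regular round *good* if (18) holds in it, the sum of $|e_k|$ over it is at most 1, and $|Y_{k-1}|<3H$ at its test. Good rounds occupy a fraction of time at least $1-\Delta/(1-\epsilon)-O(\zeta)$.

At the last $N-N_0$ idle steps of a good round, $|y_t+p|\le4H+1$. Since $|p|\ge5H$, we have $|y_t|\ge1$, and $r_{t+1}$ has the sign of $-p$. This sign is negative for $K_+$ and positive for $K_-$. The times with the required sign thus have lower density at least

$$\frac{N-N_0}{L}\Big(1-\frac\Delta{1-\epsilon}\Big)-O(\zeta).$$

The payoff decision uses $y_t$ from the last idle step. For $\gamma\in K_\pm$, the conditional mean of $\pm v$ therefore lies in $[(1-\epsilon)\theta,\,1-\epsilon]$ in every late good round. Up to $O(\zeta)$, the incurred cost per step is $-N/L$ times the average payoff control. By the martingale strong law, the controls may be replaced by their conditional means in this average.

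Finally, choose $\Delta/(1-\epsilon)$ small, then $N$ so large that $\theta$ and $(N-N_0)/L$ are close to 1, and then $\zeta$ small. This proves (a) and (b). □

**Remark 3.** In the unperturbed Example 2, freezing either $\epsilon$-greedy policy gives the same limits of $\bar A_t$ and $\bar B_t$, and opposite limits of $\bar b_t$. A sliding-mode calculation that mixes these two stationary mean fields predicts equal time under the two policies and an average cost of zero. Prop. 4 shows that this prediction can fail when the samples come from a single controlled trajectory.

## 6 Concluding Remarks

The $O(1/t)$ tracking bound of [1] holds under every $\epsilon$-soft control rule, but it makes the two critics interchangeable only up to a point. For $T_t=t^{-a}$, their trajectory laws are equivalent on all problems satisfying our assumptions exactly when $a<1/2$. For $a>1/2$, any assignment of the best and the worst outcome to finitely many critics is realized by some problem. In that range there is no uniform ranking of LSPE(λ) against LSTD(λ), or of one stepsize against another.

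The examples are designed to be extreme, and they do not show how large the effect is in typical applications. Three questions remain open. First, for schedules such as $T_t=t^{-1/2}(\log t)^b$ with $0<b\le1/2$, we prove that the laws can be singular, but not that performance can differ. Second, for $1/2\le a<1$, we do not know whether a performance separation can hold on an open set of problems. Third, our analysis weights all samples equally, and the threshold for the forgetting schemes of [1, Section 6] remains to be determined.

## References

[1] H. Yu and D. P. Bertsekas, "Convergence results for some temporal difference methods based on least squares," *IEEE Trans. Automat. Contr.*, vol. 54, 2009. Numbered results refer to LIDS Report 2697, revised 2008.

[2] S. J. Bradtke and A. G. Barto, "Linear least-squares algorithms for temporal difference learning," *Machine Learning*, vol. 22, pp. 33–57, 1996.

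[3] J. A. Boyan, "Least-squares temporal difference learning," in *Proc. Int. Conf. Machine Learning*, 1999.

[4] D. P. Bertsekas and S. Ioffe, "Temporal differences-based policy iteration and applications in neuro-dynamic programming," MIT, Report LIDS-P-2349, 1996.

[5] D. P. Bertsekas, V. S. Borkar, and A. Nedić, "Improved temporal difference methods with linear function approximation," MIT, LIDS Report 2573, 2003.

[6] L. Buşoniu, D. Ernst, B. De Schutter, and R. Babuška, "Online least-squares policy iteration for reinforcement learning control," in *Proc. American Control Conf.*, 2010.

[7] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[8] G. J. Gordon, "Chattering in SARSA(λ)," Carnegie Mellon University, technical report, 1996.

[9] D. P. de Farias and B. Van Roy, "On the existence of fixed points for approximate value iteration and temporal-difference learning," *J. Optim. Theory Appl.*, vol. 105, 2000.

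[10] T. J. Perkins and D. Precup, "A convergent form of approximate policy iteration," in *Advances in Neural Information Processing Systems*, 2002.

[11] F. S. Melo, S. P. Meyn, and M. I. Ribeiro, "An analysis of reinforcement learning with function approximation," in *Proc. Int. Conf. Machine Learning*, 2008.

[12] S. Zhang, R. Tachet des Combes, and R. Laroche, "On the convergence of SARSA with linear function approximation," in *Proc. Int. Conf. Machine Learning*, 2023.

[13] P. Mehta and S. Meyn, "Optimistic training and convergence of Q-learning – extended version," arXiv:2602.06146, 2026.

[14] A. Gopalan and G. Thoppe, "Does DQN learn?" arXiv:2205.13617.

[15] O. Oliviers and G. Vinnicombe, "Exploring starts are not enough: Counterexamples and a fix for Monte Carlo exploring starts," arXiv:2606.15247, 2026.

[16] C. A. Desoer, "Slowly varying discrete system $x_{i+1}=A_ix_i$," *Electronics Letters*, vol. 6, 1970.

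[17] S. Kakutani, "On equivalence of infinite product measures," *Ann. of Math.*, vol. 49, pp. 214–224, 1948.

[18] Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev, "On the question of absolute continuity and singularity of probability measures," *Math. USSR-Sbornik*, vol. 33, 1977.

[19] R. S. Sutton, A. Koop, and D. Silver, "On the role of tracking in stationary environments," in *Proc. Int. Conf. Machine Learning*, 2007.
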